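# Densities of monotone nonlinear spatial autoregressions with discrete innovations: a sharp geometric criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for spatial data usually assume that the regressors have a density. This paper derives that property from the geometry of the interactions, for contractive nonlinear autoregressions with uniformly positive spillovers of finite range. On $\mathbb Z^d$, $d\ge2$, with nearest neighbors linked and a response with bounded second derivatives, every nondegenerate integrable i.i.d. innovation law yields a bounded Hölder density. The density is infinitely differentiable if $d\ge3$ and the response is analytic. For analytic responses and bounded, uniformly nondegenerate innovations, we characterize the connected undirected spatial networks on which a density always exists. On a widening planar strip, the condition is that the width outgrow the logarithm of the distance. The results are applied to local linear regression with errors independent of the regressors.

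*JEL classification:* C13, C14, C21

*Keywords:* Nonlinear autoregressive random fields; Discrete innovations; Absolute continuity; Local linear estimator

## 1. Introduction

Discrete innovations are a principal reason for using near-epoch dependence (NED) in place of mixing. Andrews (1984) showed that an autoregression with Bernoulli innovations need not be strongly mixing. Jenish (2012) proved that the nonlinear autoregressive random fields of Doukhan and Truquet (2007) are NED with no smoothness condition on the innovation law, and developed local linear regression for NED fields.

That theory also requires the regressors to have bounded and continuous densities, and related conditions appear in Hallin et al. (2004), Robinson (2011) and El Machkouri (2014). It is not clear that the motivating models qualify. The stationary solution of $X_t=X_{t-1}/3+\varepsilon_t$ with Bernoulli innovations has a Cantor distribution, and nonlinear time series can be singular too (Khomidov, 2026). Deciding which autoregressive coefficients give a density is the problem of Bernoulli convolutions (Erdős, 1939; Solomyak, 1995; Varjú, 2019). In the simulations of Jenish (2012), the Bernoulli innovations drive only the errors, while the regressors are Gaussian.

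This paper shows that the spatial problem has a geometric answer. We consider contractive autoregressions whose responses increase, at rates bounded away from zero, in the innovation and in each neighbor's outcome. There are three main results.

First, for analytic responses and bounded, uniformly nondegenerate innovations, a bounded continuous density exists whenever the number of disjoint paths to infinity from the $k$-step neighborhood grows faster than $\log k$. The locations may be irregular, the responses heterogeneous, and the innovations a Gibbs field with long-range order.

Second, on $\mathbb Z^d$ with $d\ge2$, two bounded derivatives of the response suffice for a Hölder density under any nondegenerate integrable i.i.d. innovations. Analytic responses give $C^\infty$ densities when $d\ge3$.

Third, for the class of models in the first result, we give a necessary and sufficient condition on a connected undirected network for every model to have a density.

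For linear fields the characteristic function is an infinite product, and Chulaevsky (2016) used this to study the smoothing of discrete disorder in higher dimensions. Nonlinear simultaneous systems have no product formula, and the influence of each innovation depends on all the others. The closest method is that of Kittle (2023) and Kittle and Kogler (2024). They approximate stationary measures of random iterations, scale by scale, by mixtures of sums of small independent variables, under entropy and separation conditions. We borrow that outline, but find the independent variables on a random spatial frontier. Algom et al. (2026) also use frequency decompositions to prove absolute continuity. Our main new steps are Lemmata A.1–A.3, which locate the frontier without observing its innovations and show that their effects are almost additive.

The density results concern one-site marginals, and we make no claim about mixing. Section 2 describes the model. Section 3 establishes existence and smoothness of densities, Section 4 gives the characterization, and Section 5 treats local linear estimation. Proofs are in the Appendices.

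## 2. DGP and assumptions

Let $|\cdot|$ denote the maximum norm of a vector or the cardinality of a set.

**Assumption 1.** The set of sites $\Gamma\subset\mathbb R^d$ is infinite, and distinct sites are at distance at least 1. Each site $i$ has a set of neighbors $\mathcal N_i\subset\Gamma\setminus\{i\}$, all within distance $r_0$ of $i$.

We write $i\to j$ if $j\in\mathcal N_i$, and call this a link. A *path* is a sequence of distinct sites $i_0\to i_1\to\cdots$, and its sites are *reachable* from $i_0$. The network is *undirected* if $i\to j$ implies $j\to i$. The data-generating process (DGP) is

$$X_i=F_i\big((X_j)_{j\in\mathcal N_i},\varepsilon_i\big),\qquad i\in\Gamma. \tag{1}$$

**Assumption 2.** For a closed interval $I$, possibly $\mathbb R$, the maps $F_i:I^{\mathcal N_i}\times[0,1]\to I$ are twice continuously differentiable. For some $x\in I$, $|F_i(x,\dots,x,0)|$ grows at most polynomially in $|i|$. There are constants $0<a\le\rho<1\le B$ such that

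$$\partial_jF_i\ge a\quad(j\in\mathcal N_i),\qquad \sum_{j\in\mathcal N_i}\partial_jF_i\le\rho,\qquad B^{-1}\le\partial_\varepsilon F_i\le B,$$

and all second-order partial derivatives are bounded by $B$.

**Assumption 3.** The innovations take values in $[0,1]$. There are a set $\Gamma_*\subset\Gamma$ of *active* sites and constants $\sigma,L_0>0$ with the following property. If $S\subset\Gamma_*$ is finite with pairwise distances at least $L_0$, then given $(\varepsilon_z)_{z\notin S}$ the variables $\varepsilon_z$, $z\in S$, are independent with variances at least $\sigma^2$.

Some results also require analyticity.

**Assumption 4.** For every $m\ge2$, the partial derivatives of $F_i$ of order $m$ exist and are bounded by $B^mm!$.

Assumption 3 holds for independent innovations with variances bounded below. It also holds for finite-range Gibbs fields with bounded interactions and finitely many (at least two) values, at any temperature. Negative spillovers on a bipartite network reduce to Assumption 2 by changing signs on one class of sites.

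**Example.** Let $X_i=\Lambda(\vartheta\sum_jw_{ij}X_j+\varepsilon_i)$, where $\Lambda$ is the logistic function, $0<\vartheta<4$, and the weights are row-normalized and bounded away from zero on links. This is a model of the type studied by Xu and Lee (2015). It satisfies Assumptions 2 and 4 with $I=[0,1]$.

The right side of (1) is a contraction in the norm $\sup_i|x_i|e^{-\delta|i|}$ for small $\delta>0$. Hence each configuration $e\in[0,1]^\Gamma$ determines a unique solution $X(e)$ of subexponential growth, and $X=X(\varepsilon)$. Let $J(e)$ be the matrix with entries $\partial_jF_i$ evaluated at this solution, and put $G(e)=\sum_{n\ge0}J(e)^n$. The mean value theorem and the resolvent identity give

$$\partial X_v/\partial e_z=G(v,z)\,\partial_\varepsilon F_z,\qquad \dot G=G\dot JG, \tag{2}$$

where a dot denotes differentiation along a segment of configurations. The series converge geometrically, so differentiation can be repeated as often as the smoothness of the $F_i$ permits.

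Fix a site $o$. We call $\gamma_z(e)=G(o,z;e)$ the *influence* of $z$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and the constants in the hypotheses. The bounds are therefore uniform over sites and over triangular arrays.

## 3. Existence and smoothness of densities

Fix $\lambda\in(0,1)$ and $D\ge1$. The frontier at scale $\lambda^k$ is the random set

$$\Pi_k=\{z\in\Gamma_*:\ \lambda^k/D\le\gamma_z(\varepsilon)\le D\lambda^k\}.$$

A *string* is a sequence of sites $z_1,\dots,z_n$ with $|z_p-z_q|\ge|p-q|/2$ for all $p,q$. Let $n_k$ be the length of the longest string in $\Pi_k$. When Assumption 4 is imposed, let $n_k=|\Pi_k|$ instead.

The first lemma shows that the frontier smooths the distribution at its own scale.

**Lemma 1.** *Suppose Assumptions 1–3 hold and infinitely many sites are reachable from $o$. There are a constant $t_0>0$, $\sigma$-fields $\mathcal H_k$ and random integers $N_k\ge cn_k$, $k\ge1$, with the following properties, where $t_k=t_0\lambda^{-k}$.*

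*(a) $N_1,\dots,N_k$ are $\mathcal H_k$-measurable.*

*(b) Given $\mathcal H_k$, $X_o$ lies in an interval of length $CN_k\lambda^k$.*

*(c) $|E(e^{\mathrm itX_o}\mid\mathcal H_k)|\le e^{-cN_k}$ for $t_{k-1}\le|t|\le t_{k+1}$.*

The resulting Fourier bound can be far too weak for Fourier inversion. The next lemma uses the localization in (b) to compensate.

**Lemma 2.** *Under the conditions of Lemma 1:*

*(a) If almost surely $\sum_ke^{-cn_k}<\infty$ for every $c>0$, then $X_o$ has a density.*

*(b) If $n_k\ge w(k)$ for a nonrandom $w$ with $w(k)/\log k\to\infty$, the density is bounded and uniformly continuous. Its bound and modulus of continuity depend only on $w$ and the constants.*

*(c) If $n_k\ge\delta k$ for all $k>k_0$, with $\delta>0$ and $k_0$ nonrandom, the density has Hölder norm at most $C\lambda^{-2k_0}$. The Hölder exponent and $C$ do not depend on $k_0$.*

Define the *width* $w_o(k)$ as the largest number of pairwise disjoint infinite paths of active sites, each starting at a site reachable from $o$ in at most $k$ steps.

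**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) $|Ee^{\mathrm itX_o}|\le\exp\{-c\,w_o(\lfloor c\log|t|\rfloor)\}$ for $|t|\ge C$.*

*(b) If $w_o\ge w$ and $w(k)/\log k\to\infty$, then $X_o$ has a bounded, uniformly continuous density, with bound and modulus depending only on $w$ and the constants. If $w$ grows at least linearly, the density is Hölder continuous.*

For instance, suppose all sites are active, every point of $\mathbb R^d$ is within distance $R$ of a site, and all pairs within distance $2R+1$ are linked. Following parallel half-lines gives $w_o(k)\ge ck^{d-1}$. On such irregular lattices the density is Hölder for $d=2$ and $C^\infty$ for $d\ge3$.

On the regular lattice, boundedness of the innovations can be dropped. Analyticity is then needed only for higher smoothness.

**Theorem 2.** *Let Assumption 1 hold with $\Gamma=\mathbb Z^d$, $d\ge2$, and let $\mathcal N_i$ contain the $2d$ nearest neighbors of $i$. Suppose Assumption 2 holds with both $I$ and $[0,1]$ replaced by $\mathbb R$. Let the $\varepsilon_i$ be i.i.d., integrable and not constant.*

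*(a) $X_o$ has a bounded Hölder continuous density.*

*(b) Under Assumption 4, $|Ee^{\mathrm itX_o}|\le C\exp\{-c(\log|t|)^{d-1}\}$ for $|t|\ge2$. In particular, the density is $C^\infty$ if $d\ge3$.*

*The constants may depend on the innovation law, but not on $o$.*

These theorems supply the boundedness and equicontinuity of marginal densities required in Assumption 3(b) of Jenish (2012). For $d\ge3$, Theorem 2(b) also supplies the density conditions in Assumption 5(a)–(b) of that paper.

## 4. A necessary and sufficient condition

In this section the network is undirected and connected, and all sites are active. A *length assignment* $\ell$ gives each link a symmetric length in $(0,1]$, with the lengths bounded away from zero. Let $d_\ell$ be the shortest-path distance, and put

$$s_k(\ell)=|\{z:\ k\le d_\ell(o,z)<k+1\}|.$$

**Theorem 3.** *For a connected undirected network satisfying Assumption 1, the following are equivalent.*

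*(i) $X_o$ has a density in every model satisfying Assumptions 2–4 with $\Gamma_*=\Gamma$.*

*(ii) $\sum_k\exp\{-c\,s_k(\ell)\}<\infty$ for every length assignment $\ell$ and every $c>0$.*

*If (ii) fails, $X_o$ is singular in some linear model of this class with i.i.d. Bernoulli$(1/2)$ innovations.*

Thus, if all linear Bernoulli models of this class have densities on a given network, so do all its nonlinear models, including those with dependent innovations. The critical volume growth is $r\log r$, only slightly above that of a line.

**Corollary 1.** *(a) Let $V(r)$ count the sites within $r$ steps of $o$. If $\liminf V(r)/(r\log r)<\infty$, then (i) fails.*

*(b) Let $h\ge0$ be nondecreasing, and let $\Gamma=\{i\in\mathbb Z^2:i_1\ge0,\ 0\le i_2\le h(i_1)\}$, with nearest-neighbor links and $o=0$. Then (i) holds if and only if $h(r)/\log r\to\infty$. In that case the densities are bounded and continuous.*

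*(c) The power $d-1$ in Theorem 2(b) cannot be increased. For $d=2$, no positive Hölder exponent is valid for all models in Theorem 2.*

The counterexamples have site-dependent coefficients. We leave open whether translation-invariant analytic models in the plane always have $C^\infty$ densities.

## 5. Local linear estimation

Suppose $Y_i=g(X_i)+u_i$ is observed on arbitrary sets $\Gamma_n\subset\Gamma$ of $n$ sites. Let $g_n(x)=\sum_il_iY_i$ be the local linear estimator with kernel $K$ and bandwidth $b_n$. The errors are linear in independent variables, as in Robinson (2011).

**Assumption 5.** (a) The $\varepsilon_i$ are independent. The regressors satisfy either the hypotheses of Theorem 2(a), or those of Theorem 1(b) at every site with a common $w$ and $\Gamma_*=\Gamma$.

(b) $u_i=\sum_jc_{ij}\zeta_j$, where the $\zeta_j$ are i.i.d. with mean 0 and variance 1, independent of $\varepsilon$. The absolute row and column sums of $(c_{ij})$ are bounded. The covariance matrix $\Omega$ of $u$ is bounded below by a positive multiple of the identity.

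(c) $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$, and $g$ is twice continuously differentiable near $x$. Also $nb_n^5=O(1)$ and $nb_n/\log^d(1/b_n)\to\infty$.

Call the network *unilateral* if, for any two distinct sites, one of them starts an infinite path containing no site reachable from the other. The quadrant scheme on $\mathbb Z^2$, with $\mathcal N_i=\{i-(1,0),\,i-(0,1)\}$, is unilateral and has $w_o(k)>k$.

**Theorem 4.** *Under Assumption 5, each $X_i$ has a continuous density $f_i$. Suppose $n^{-1}\sum_{i\in\Gamma_n}f_i(x)\to\bar f>0$, and put $v_n=\sum_{i,j}l_il_j\Omega_{ij}$. Then $nb_nv_n$ lies between two positive constants with probability tending to one, and*

$$v_n^{-1/2}\Big(g_n(x)-g(x)-\tfrac12b_n^2g''(x)\int t^2K(t)\,dt\Big)\Longrightarrow N(0,1).$$

*If the network is unilateral, then also*

$$nb_nv_n=\frac{\int K^2}{\bar f^{\,2}}\cdot\frac1n\sum_{i\in\Gamma_n}\Omega_{ii}f_i(x)+o_p(1).$$

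The last expression is the variance for independent data. No joint density is assumed, and none need exist: two sites with the same neighbors and response have equal outcomes whenever their innovations agree.

## Appendix A. Technical lemmata

Define $\beta$ by $e^{-4\beta r_0}=\rho$. The entry $J^n(v,z)$ is at most $\rho^n$ and vanishes if $|v-z|>nr_0$. A ball of radius $r$ contains at most $C(1+r)^d$ sites. Hence

$$G(v,z)\le Ce^{-4\beta|v-z|},\qquad \sum_vJ^n(v,z)\le C\rho^{n/2}. \tag{A.1}$$

Nonnegativity of $J$ gives

$$\gamma_o\ge1,\qquad\gamma_w\ge a\gamma_v\ \text{ if }v\to w,\qquad\sum_v\gamma_vJ^n(v,z)\le\gamma_z. \tag{A.2}$$

The entry $G(u,z)$ is the total weight of walks from $u$ to $z$. Splitting at the first visit to $v$ shows that those passing through $v$ have weight $G(u,v)G(v,z)/G(v,v)$. Therefore

$$G(u,v)G(v,z)\le G(u,z)/(1-\rho). \tag{A.3}$$

In the first two lemmata, infinitely many sites are reachable from $o$.

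**Lemma A.1.** *Let $A$ be finite and $M_A(e)=\max_{z\notin A}\gamma_z(e)$. If $e$ and $e'$ agree on $A$, then $M_A(e')\le CM_A(e)$. Moreover, for every $z\notin A$ reachable from $o$,*

$$1+\log\frac{M_A(e')}{\gamma_z(e')}\le C\Big(1+\log\frac{M_A(e)}{\gamma_z(e)}\Big).$$

*The constant does not depend on $A$.*

**Proof.** Move along the segment from $e$ to $e'$. Write $M=M_A$ and $p_v=\min(1,M/\gamma_v)$, with $p_v=1$ if $\gamma_v=0$. By (A.1) and (A.3), $G(v,z)\le Cp_v$ for $z\notin A$. Thus

$$|\dot X_v|\le B\sum_{z\notin A}G(v,z)\le Cp_v^{1/2}\sum_zG(v,z)^{1/2}\le Cp_v^{1/2}.$$

We have $p_w\le p_v/a$ when $v\to w$, and $p_v=1$ when $v\notin A$. Assumption 2 therefore gives $|\dot J(v,w)|\le Cp_v^{1/2}J(v,w)$. By (2),

$$|\dot\gamma_z|\le C\sum_{n\ge1}\sum_v\gamma_vp_v^{1/2}J^n(v,z).$$

The inner sum is at most $\gamma_z$ by (A.2). Since $\gamma_vp_v^{1/2}\le(M\gamma_v)^{1/2}$, the Cauchy–Schwarz inequality and (A.1)–(A.2) also bound it by $C(M\gamma_z)^{1/2}\rho^{n/4}$. Summing the smaller bound over $n$ gives, for reachable $z\notin A$,

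$$|\dot\gamma_z|\le C\gamma_z\{1+\log(M/\gamma_z)\}.$$

By (A.1)–(A.2), only finitely many sites can attain $M$ on the segment. So $M$ is Lipschitz and $|\dot M|\le CM$ almost everywhere. It follows that $y=1+\log(M/\gamma_z)$ satisfies $|\dot y|\le Cy$. Gronwall's inequality proves both claims. □

**Lemma A.2.** *For each $\tau>0$ there is a finite random set $A=A(\tau)$ such that $\{A=A_0\}$ is determined by $\varepsilon_{A_0}$, for every $A_0$. For all $e$ agreeing with $\varepsilon$ on $A$,*

$$\gamma_z(e)\ge c_1\tau\quad(z\in A),\qquad\gamma_z(e)\le C\tau\quad(z\notin A).$$

*The pair $(A(\tau),\varepsilon_{A(\tau)})$ determines the corresponding pair for every larger $\tau$.*

**Proof.** Start from $A=\emptyset$. Let $\varepsilon^A$ equal $\varepsilon$ on $A$ and zero elsewhere. While $M_A(\varepsilon^A)>\tau$, add to $A$ a site attaining this maximum, breaking ties by a fixed enumeration. By (A.1), the procedure stops. It inspects only the innovations at sites already added, and the order of additions does not depend on $\tau$. This proves the measurability claims.

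When $z$ is selected, Lemma A.1 gives $\gamma_z(e)\ge cM_A(e)\ge c_1\tau$ for all $e$ agreeing with $\varepsilon$ on the current set. At termination the same lemma gives $M_A(e)\le C\tau$. □

For a finite set $Z$ of coordinates, let $\partial_Z$ denote differentiation once in each of them.

**Lemma A.3.** *Let $S$ consist of $N$ sites at pairwise distances at least $L$. Fix $e$ outside $S$, and suppose $\gamma_z\le\tau$ for all $z\in S$ and all $e_S\in[0,1]^S$. With suprema taken over $e_S$:*

*(a) $\sup|\partial_{\{z,w\}}X_o|\le C\tau e^{-\beta|z-w|}$ for distinct $z,w\in S$.*

*(b) Under Assumption 4, for every $k\ge2$,*

$$\sum_{Z\subset S,\ |Z|=k}\sup|\partial_ZX_o|\le\tau N(Ce^{-\beta L/2})^k.$$

*The constants do not depend on $k$, $N$ or $L$.*

**Proof.** Let $x_Z(u)$ be the sum of the absolute entries of $\partial_Z(X_{\mathcal N_u},e_u)$. Since $\sum_{w\in\mathcal N_u}G(w,v)\le G(u,v)/a$, (2) gives $x_{\{z\}}(u)\le CG(u,z)$.

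For $|Z|\ge2$, apply the chain rule to (1), move the term $J\partial_ZX$ to the left, and multiply by $G$. Both $|\partial_ZX_u|$ and $x_Z(u)$ are then bounded by

$$C\sum_vG(u,v)\sum_{m\ge2}B^m\sum_{(Z_1,\dots,Z_m)}\prod_{l=1}^mx_{Z_l}(v).$$

The last sum is over ordered partitions of $Z$ into nonempty blocks. The ordering absorbs the factor $m!$ in Assumption 4. Iterating, with $k=|Z|$,

$$|\partial_ZX_o|\le C^k\sum_T\ \sum_{\text{placements}}\gamma_uP,\qquad P=\prod_{\text{edges}}G(\text{parent},\text{child}). \tag{A.4}$$

Here $T$ ranges over ordered rooted trees with $k$ leaves in which every other vertex has at least two children. A placement maps the vertices to $\Gamma$ and the leaves bijectively onto $Z$, and $u$ is the position of the root. Each tree has at most $2k-2$ edges, so there are at most $16^k$ trees.

Consider a term with $\gamma_u>0$. Two edge-disjoint routes descend from the root to leaves. By repeated use of (A.3), the product of $G$ along each route is at most $C^k\tau/\gamma_u$. The remaining factors are bounded, so $P\le C^k(\tau/\gamma_u)^2$. By (A.1),

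$$\gamma_uP\le C^k\tau P^{1/2}\le C^k\tau e^{-2\beta\mathcal L},$$

where $\mathcal L$ is the total length of the placed edges. This bound does not involve $e_S$.

Drawn as segments, the edges form a connected set containing $Z$. The open balls of radius $L/2$ around the points of $Z$ are disjoint, so $\mathcal L\ge kL/2$. Also, the sum of $e^{-\beta\mathcal L}$ over all maps of the vertices to $\Gamma$ with the first leaf fixed is at most $C^k$. There are $N$ positions for that leaf, which proves (b).

For $Z=\{z,w\}$, (A.4) uses only second derivatives, and $\mathcal L\ge|z-w|$. This proves (a). □

Part (a) of the next lemma uses an expansion familiar from local limit theorems for Gibbs fields; see Dobrushin and Tirozzi (1977). Part (b) uses an inequality of Doeblin–Fortet (1937) type.

**Lemma A.4.** *Let $\eta_1,\dots,\eta_N\in[0,1]$ be independent with variances at least $\sigma^2$. Let $\phi:[0,1]^N\to\mathbb R$ satisfy $0<\delta\le\partial_p\phi\le1$ for all $p$, and put $\kappa=\delta^2\sigma^2/3$. Then $|Ee^{\mathrm i\phi(\eta)}|\le e^{-\kappa N/2}$ under either of the following conditions:*

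*(a) $\phi$ is smooth and $\sum_{|Z|\ge2}2^{|Z|}\sup|\partial_Z\phi|\le\kappa N/2$;*

*(b) $\phi$ is $C^2$ and $|\partial_p\partial_q\phi|\le(\kappa/8)^{|p-q|}$ for $p\ne q$.*

**Proof.** Let $\delta\le\psi'\le1$ on $[0,1]$. Using an independent copy of $\eta_p$ and the bound $\cos y\le1-y^2/3$ for $|y|\le1$, we get $|Ee^{\mathrm i\psi(\eta_p)}|^2\le1-2\kappa$. Hence

$$|Ee^{\mathrm i\psi(\eta_p)}|\le1-\kappa. \tag{A.5}$$

*Part (a).* Write $\phi=\phi(0)+\sum_{Z\ne\emptyset}\phi_Z(\eta_Z)$, where $\phi_Z$ is the integral of $\partial_Z\phi$ over $\prod_{p\in Z}[0,\eta_p]$ with the other coordinates set to zero. Then $|\phi_Z|\le\sup|\partial_Z\phi|$.

Expand $\prod_{|Z|\ge2}\{1+(e^{\mathrm i\phi_Z}-1)\}$. In each term, every variable outside the selected sets integrates separately and satisfies (A.5). Since $1-\kappa\ge1/2$,

$$|Ee^{\mathrm i\phi}|\le(1-\kappa)^N\prod_{|Z|\ge2}\big(1+2^{|Z|}\sup|\phi_Z|\big)\le e^{-\kappa N/2}.$$

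*Part (b).* Put $\phi_k=\phi(\eta_1,\dots,\eta_k,0,\dots,0)$. Define $h_N=1$ and $h_{k-1}=E_k[e^{\mathrm i(\phi_k-\phi_{k-1})}h_k]$, where $E_k$ integrates out $\eta_k$. Then $|Ee^{\mathrm i\phi}|=|h_0|$.

Comparing $h_k$ with its value at $\eta_k=0$ and using (A.5) gives, in supremum norm,

$$\|h_{k-1}\|\le(1-\kappa)\|h_k\|+\|\partial_kh_k\|.$$

For $p<k$, differentiation gives

$$\|\partial_ph_{k-1}\|\le\|\partial_ph_k\|+(\kappa/8)^{k-p}\|h_k\|.$$

Let $Q_k=\|h_k\|+\sum_{p\le k}2^{k-p+1}\|\partial_ph_k\|$. Since $\sum_{j\ge1}(\kappa/4)^j\le\kappa/2$, we obtain $Q_{k-1}\le(1-\kappa/2)Q_k$. The claim follows from $Q_N=1$. □

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 1

Apply Lemma A.2 with $\tau=2D\lambda^k/c_1$, so that $A\cap\Pi_k=\emptyset$. If $z\in\Pi_k$, then $\lambda^k/D\le\gamma_z(\varepsilon)\le M_A(\varepsilon)\le C\lambda^k$. Lemma A.1 therefore gives a constant $c_2>0$ such that

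$$\gamma_z(e)\ge c_2\lambda^k\quad\text{for every }e\text{ agreeing with }\varepsilon\text{ on }A. \tag{B.1}$$

Let $U$ consist of all active sites outside $A$ that satisfy (B.1). This set is finite and contains $\Pi_k$. It is a measurable function of $(A,\varepsilon_A)$, because $\gamma_z$ is continuous in the product topology.

For an integer $L\ge L_0$ to be chosen, select $S\subset U$ by a fixed rule. Under Assumption 4, take a maximal subset with pairwise distances at least $L$. Otherwise, take every $2L$-th term of a longest string, beginning with the first, so that the selected sites satisfy $|z_p-z_q|\ge L|p-q|$. In both cases $N_k=|S|\ge c(L)n_k$.

Let $\mathcal H_k$ be generated by $A$, $S$ and the innovations outside $S$. Part (a) follows from Lemma A.2. The event $\{A=A_0,S=S_0\}$ depends only on $\varepsilon_{A_0}$, and $A_0\cap S_0=\emptyset$. By Assumption 3, given $\mathcal H_k$ the variables $\varepsilon_z$, $z\in S$, are thus independent with variances at least $\sigma^2$.

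On the whole cube $[0,1]^S$, we have $c\lambda^k\le\partial_zX_o\le C\lambda^k$ for $z\in S$. This proves (b). Choose $t_0$ so that, for $t_{k-1}\le|t|\le t_{k+1}$, the function $\phi=|t|X_o$ satisfies $\delta\le\partial_z\phi\le1$. Both $t_0$ and $\delta>0$ are independent of $k$ and $L$. By Lemma A.3, a sufficiently large constant $L$ ensures condition (a) of Lemma A.4 under Assumption 4, and condition (b) otherwise. This proves (c). □

### B.2. Proof of Lemma 2

Take a real even Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-1/\lambda,1/\lambda]$. Put $\chi_k(x)=t_k\chi(t_kx)$ and $\psi_k=\chi_k-\chi_{k-1}$. The transform of $\psi_k$ is supported where $t_{k-1}\le|t|\le t_{k+1}$.

By Lemma 1(c), $|E(\psi_k(x-X_o)\mid\mathcal H_k)|\le Ct_ke^{-cN_k}$. By Lemma 1(b) and the decay of $\chi$, the same quantity is almost surely at most $Ct_k(1+N_k)^4(1+t_k|x-X_o|)^{-4}$. The geometric mean of these bounds gives

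$$|E(\psi_k(x-X_o)\mid\mathcal H_k)|\le Ce^{-c_3N_k}\frac{t_k}{(1+t_k|x-X_o|)^2}. \tag{B.2}$$

*Part (a).* Fix $T>0$. The events $\mathcal E_k=\{\sum_{j\le k}e^{-c_3N_j}\le T\}$ belong to $\mathcal H_k$ and decrease to an event $\mathcal E_\infty$. Let $\mu_k=P(X_o\in\cdot\,,\ \mathcal E_k)$. By (B.2),

$$\|\mu_k*\chi_k-\mu_{k-1}*\chi_{k-1}\|_1\le CE[1_{\mathcal E_k}e^{-c_3N_k}]+CP(\mathcal E_{k-1}\setminus\mathcal E_k).$$

The right sides sum to at most $C(T+1)$, so $\mu_k*\chi_k$ converges in $L^1$. Its weak limit is $\mu_\infty$, which therefore has a density. Finally, $P(\mathcal E_\infty)\to1$ as $T\to\infty$.

*Part (b).* Let $\mu$ be the law of $X_o$ and $f^{(k)}=\mu*\chi_k$. The Fejér kernel $\Phi(x)=(1-\cos x)/(\pi x^2)$ is nonnegative, is bounded below on $[-1,1]$, and has transform supported in $[-1,1]$. Convolving $\mu$ or $f^{(k-1)}$ with $t_{k-1}\Phi(t_{k-1}\,\cdot)$ thus gives the same result. Consequently

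$$\sup_x\,t_k\,\mu([x,x+1/t_k])\le C\|f^{(k-1)}\|_\infty.$$

Taking expectations in (B.2) now yields

$$\|f^{(k)}-f^{(k-1)}\|_\infty\le Ce^{-cw(k)}\|f^{(k-1)}\|_\infty. \tag{B.3}$$

Since $\sum_ke^{-cw(k)}<\infty$ and $\|f^{(0)}\|_\infty\le C$, the functions $f^{(k)}$ converge uniformly to a bounded function $f$, which is the density of $\mu$. As $f^{(k)}=f*\chi_k$, for every $k$,

$$|f(x)-f(y)|\le C\sum_{j>k}e^{-cw(j)}+Ct_k|x-y|.$$

*Part (c).* Iterate (B.3) from $k_0$, using $\|f^{(k_0)}\|_\infty\le C\lambda^{-k_0}$. This gives $\|f\|_\infty\le C\lambda^{-k_0}$ and

$$|f(x)-f(y)|\le C\lambda^{-k_0}(e^{-ck}+\lambda^{-k}|x-y|),\qquad k\ge k_0.$$

If $|x-y|\le\lambda^{2k_0}$, choose $\lambda^k$ comparable to $|x-y|^{1/2}$. Otherwise use the bound on $\|f\|_\infty$. In both cases the increment is at most $C\lambda^{-2k_0}|x-y|^\alpha$ for a fixed $\alpha\in(0,1/2]$. □

### B.3. Proof of Theorem 1

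We may assume that infinitely many sites are reachable from $o$, since otherwise $w_o\equiv0$. Take $\lambda=a$ and $D=1/a$.

A path counted by $w_o(k)$ starts at a site with influence at least $a^k$, and the influence tends to zero along it. By (A.2), its first site with influence at most $a^k$ has influence at least $a^{k+1}$. That site belongs to $\Pi_k$. Hence $n_k\ge w_o(k)$, and Lemmata 1(c) and 2(b)–(c) give the claims. □

### B.4. Proof of Theorem 2

By the Borel–Cantelli lemma, the innovations almost surely grow at most polynomially, so the solution is well defined. Choose $T$ so large that $p=P(|\varepsilon_i|>T)$ satisfies $16\sqrt p<a^{4d}$, and that the law of $\varepsilon_i$ given $|\varepsilon_i|\le T$ is nondegenerate. Call $i$ *open* if $|\varepsilon_i|\le T$, and *closed* otherwise.

Condition on the set of closed sites and their innovations. Rescale the open innovations to $[0,1]$, and absorb the closed ones into the $F_i$ by translation. The conditional model satisfies Assumptions 2–3 with the open sites active, and Assumption 4 if it was imposed. The constants $a,\rho$ are unchanged, and $B,\sigma$ do not depend on the conditioning.

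Take $o=0$, $\lambda=a$ and $D=1/a$. By (A.1), there is an integer $R$ such that $\gamma_z\le a^k$ whenever $|z|\ge Rk$ and $k\ge1$. With $m=\lfloor k/d\rfloor$, consider the disjoint planar rectangles

$$\{0,\dots,Rk\}\times\{1,\dots,m\}\times\{y\},\qquad y\in\{1,\dots,m\}^{d-2}.$$

For $d=2$ there is one rectangle. The left sides are within $k$ steps of $o$. As in B.3, every open nearest-neighbor crossing from left to right meets $\Pi_k$.

Call a rectangle *good* if it has at least $m/2$ disjoint open crossings. In a bad rectangle, by Menger's theorem, fewer than $m/2$ open sites block all open crossings. Planar duality then gives a self-avoiding top-to-bottom path, with diagonal steps allowed, containing fewer than $m/2$ open sites. This path has $l\ge m$ sites, at least half of them closed. For all large $k$,

$$P(\text{bad})\le(Rk+1)\sum_{l\ge m}8^l2^lp^{l/2}\le a^{4k}. \tag{B.4}$$

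*Part (a).* Order the disjoint crossings of a good rectangle from bottom to top. A lattice path in the rectangle joining two crossings meets every crossing between them. One site of $\Pi_k$ from each crossing therefore forms a string, and $n_k\ge m/2$.

Let $k_0$ be the larger of $2d$ and the last $k$ for which the first rectangle is bad. It is determined by the conditioning, and $Ea^{-2k_0}<\infty$ by (B.4). Lemma 2(c) bounds the Hölder norm of the conditional density by $Ca^{-2k_0}$. Averaging proves (a).

*Part (b).* The rectangles are independent. By (B.4), more than half are bad with probability at most $(2a^{2k})^{m^{d-2}}$. Otherwise $|\Pi_k|\ge m^{d-1}/4$. Lemma 1(c) gives $|Ee^{\mathrm itX_o}|\le Ce^{-ck^{d-1}}$ for $t_k\le|t|\le t_{k+1}$. □

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 3

*Step 1. (ii) implies (i).* Fix a realization of $\varepsilon$. We show that the influences define a length assignment. Put

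$$q_z=\sum_{n\ge0}\rho^{-n/4}\sum_vJ^n(v,z).$$

By (A.1), $1\le q_z\le C_0$ for a constant $C_0$. Also $\sum_vq_vJ(v,z)\le\rho^{1/4}q_z$.

Let $y_z=\gamma_z/q_z$ and $\lambda=a/C_0$. By (A.2), $y_w\ge\lambda y_v$ across every link. For $z\ne o$, the identity $\gamma_z=\sum_v\gamma_vJ(v,z)$ gives $y_z\le\rho^{1/4}\max_{v\in\mathcal N_z}y_v$.

Hence $H(z)=\log(y_o/y_z)/\log(1/\lambda)$ changes by at most 1 across a link. Every $z\ne o$ has a neighbor at which $H$ is smaller by at least a constant $\ell_0\in(0,1]$. Since $H$ is bounded below, following such neighbors leads to $o$.

Define $\ell(v,w)=\max\{\ell_0,|H(v)-H(w)|\}$. Every path from $o$ to $z$ has length at least $H(z)$, and the descending path attains this value. Thus $d_\ell(o,\cdot)=H$.

For a sufficiently large constant $D$, the set $\{k\le H<k+1\}$ is contained in $\Pi_k$. So $n_k\ge s_k(\ell)$, and Lemma 2(a) applies.

*Step 2. Construction of a linear model.* Suppose $\sum_ke^{-c_0s_k}=\infty$, where $c_0>0$, $s_k=s_k(\ell)$ and $\ell\ge\ell_0>0$. From now on, constants may depend on $c_0$ and $\ell_0$.

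Put $H=d_\ell(o,\cdot)$. For $z\ne o$, let $z^-$ be its predecessor on a shortest path from $o$. For a large integer $m$, set

$$J(z^-,z)=m^{H(z^-)-H(z)}\Big(1-\sum_{v\in\mathcal N_z\setminus\{z^-\}}m^{H(z)-H(v)-2}\Big),$$

and set $J(v,z)=m^{-2}$ on all other links. For large $m$, these entries lie in $[m^{-2},m^{-\ell_0}]$ and the row sums are at most $1/2$.

The summable row vector $y_z=m^{-H(z)}$ satisfies $y-yJ=\theta1_{\{o\}}$ for some $\theta\in[1/2,1]$. Hence $y=\theta G(o,\cdot)$. Consider

$$X_v=\sum_wJ(v,w)X_w+\theta m^{H(v)-\lfloor H(v)\rfloor}\varepsilon_v$$

with i.i.d. Bernoulli$(1/2)$ innovations. This model satisfies Assumptions 2–4, and

$$X_o=\sum_{k\ge0}m^{-k}\xi_k,\qquad\xi_k\sim\text{Binomial}(s_k,1/2)\text{ independent}.$$

Because link lengths are at most 1, we have $s_k\ge1$, and every shortest path to level $k+j$ meets level $k$. It then takes at most $(j+1)/\ell_0$ further steps, so

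$$s_{k+j}\le C(1+j)^ds_k, \tag{C.1}$$

with $C$ independent of $m$.

*Step 3. Singularity.* We adapt the second-moment argument for Riesz products (Peyrière, 1975). For $k\ge1$, the variable $Z_k=\exp(2\pi\mathrm im^{k-1}X_o)$ depends only on $\xi_k,\xi_{k+1},\dots$. By (C.1) and the bound $\cos y\ge e^{-y^2}$ for $|y|\le1$,

$$|EZ_k|=\prod_{j\ge0}\cos(\pi m^{-1-j})^{s_{k+j}}\ge\exp(-Cs_k/m^2). \tag{C.2}$$

Choose $m$ so that the last expression is at least $e^{-c_0s_k/4}$.

For $l>k$, replace the $\xi_j$ with $j\ge l$ by their means in $Z_k$. The result is independent of $Z_l$ and, by (C.1), differs from $Z_k$ by at most $Cm^{k-l}s_l^{1/2}$ in $L^2$. Thus, for all $k,l$,

$$|\mathrm{Cov}(Z_k,Z_l)|\le Cm^{-|k-l|}(s_ks_l)^{1/2}.$$

Choose complex $\omega_k$ with $|\omega_k|=e^{-3c_0s_k/4}$ and $\omega_kEZ_k>0$. Put

$$T_n(x)=\sum_{k=1}^n\omega_ke^{2\pi\mathrm im^{k-1}x},\qquad W_n=\sum_{k=1}^ne^{-c_0s_k}\to\infty.$$

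Then

$$ET_n(X_o)\ge W_n,\qquad\mathrm{Var}\,T_n(X_o)\le C\sum_{k\le n}|\omega_k|^2s_k\le CW_n,\qquad\int_0^1|T_n|^2\le W_n.$$

The periodic set $\{|T_n|\ge W_n/2\}$ has Lebesgue measure at most $4/W_n$ in each unit interval. It contains $X_o$ with probability at least $1-C/W_n$. The Borel–Cantelli lemma, along a subsequence with $\sum1/W_n<\infty$, shows that $X_o$ is singular. □

### C.2. Proof of Corollary 1

Take $\ell\equiv1$ throughout.

(a) Jensen's inequality gives $\sum_{k=1}^re^{-cs_k}\ge re^{-cV(r)/r}$. For small $c$, this is unbounded in $r$, so (ii) fails.

(b) Necessity follows from (a) and $V(r)\le(r+1)(h(r)+1)$. For sufficiency, horizontal half-lines starting in column $\lfloor k/2\rfloor$ give $w_o(k)\ge\min\{h(\lfloor k/2\rfloor),k/2\}$. Theorem 1(b) then applies.

(c) On $\mathbb Z^d$ with nearest-neighbor links, (C.2) bounds the modulus of the characteristic function at $2\pi m^{k-1}$ below by $\exp(-Ck^{d-1}/m^2)$. This proves the first claim. A compactly supported $\alpha$-Hölder density has Fourier transform $O(|t|^{-\alpha})$. For $d=2$, this forces $\alpha\le C/(m^2\log m)$, and $m$ can be arbitrarily large. □

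## Appendix D. Proofs for Section 5

**Proof of Theorem 4.** By Theorems 1 and 2, the $f_i$ are uniformly bounded and equicontinuous. By (A.1), setting the innovations farther than $r$ from $i$ to zero changes $X_i$ by at most $Ce^{-\beta r}$ in $L^1$.

Let $\varphi$ be Lipschitz with support in $[-1,1]$, and write $\varphi_i=\varphi((X_i-x)/b_n)$. Uniformly in $i,j$,

$$E\varphi_i=b_n\Big\{f_i(x)\int\varphi+o(1)\Big\},\qquad|\mathrm{Cov}(\varphi_i,\varphi_j)|\le C\min\{b_n,\ b_n^{-1}e^{-\beta|i-j|/3}\}.$$

The covariances sum over $j$ to $O(b_n\log^d(1/b_n))$. Hence, for bounded nonrandom weights $a_i$,

$$\frac1{nb_n}\sum_{i\in\Gamma_n}a_i\varphi_i=\frac1n\sum_{i\in\Gamma_n}a_if_i(x)\int\varphi+o_p(1). \tag{D.1}$$

Applying (D.1) to $K(t)$, $tK(t)$ and $t^2K(t)$ shows that $l_i=(nb_n\bar f)^{-1}K_i(1+o_p(1))$, uniformly in $i$. The weights reproduce affine functions, so Taylor's formula gives

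$$\sum_il_ig(X_i)-g(x)=\tfrac12b_n^2g''(x)\int t^2K(t)\,dt+o_p(b_n^2).$$

Applying (D.1) to $K^2$ and using Assumption 5(b) gives the bounds on $nb_nv_n$.

Given $X$, the sum $\sum_il_iu_i$ is a weighted sum of the $\zeta_j$ with variance $v_n$. Its largest weight is $O_p((nb_n)^{-1})=o_p(v_n^{1/2})$. The Lindeberg theorem and $nb_n^5=O(1)$ yield asymptotic normality.

By (D.1), the diagonal terms of $v_n$ give the stated variance formula. The absolute row sums of $\Omega$ are bounded, so it remains to prove, for unilateral networks, that

$$\sup_{i\ne j}EK_iK_j=o(b_n). \tag{D.2}$$

The networks of Theorem 2 are not unilateral, so Assumption 3 is in force. We use an antichain argument as in Aizenman et al. (2009).

Suppose $j$ starts an infinite path containing no site reachable from $i$. Condition on all innovations except those at its first $N$ sites. This fixes $X_i$. The derivative of $X_j$ in each remaining innovation is at least $a^N/B$.

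Generate each remaining innovation by drawing two independent copies and selecting one with a fair coin. Each pair differs by at least $\sigma$ with probability at least $\sigma^2$. Except with probability $O(1/N)$, at least $\sigma^2N/2$ pairs do so. Condition also on all pairs, and on the coins of the pairs that differ by less than $\sigma$.

Order the two outcomes of each remaining coin by the size of the selected innovation. If $2b_n<\sigma a^N/B$, the coin vectors giving $|X_j-x|\le b_n$ form an antichain. By Sperner's theorem their probability is at most $C/\sqrt N$. Thus $EK_iK_j\le Cb_n/\sqrt N$ for all large $n$, uniformly in $i\ne j$. Letting $N\to\infty$ proves (D.2). □
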